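# Efficient inference for conservative cascades from finitely many packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative cascade models the intensity of a stream of packets, but a trace records only the packets. We ask how much $n$ points, sampled from one realization of a dyadic cascade, reveal about its symmetric generator $W$. Write $c(q)=2E(W^q;W>0)$. The structure function $\log_2c(q)$, $q>0$, can be estimated at rate $n^{-1/2}$ whenever $c(2q-1)<\infty$, and hence for every generator when $q\ge 1/2$. If in addition $W$ has a density, we give an asymptotically normal estimator that is semiparametrically efficient. For beta generators the efficiency bound for $c(q)$ is explicit: it is the entropy of the cascade times the deficit in the Poincaré inequality of the generator, and it is finite exactly when $c(2q-1)<\infty$. Over all generators, the minimax rate is $n^{-\min(q,1/2)}$ for the structure function at $q\ne1$, and $n^{-1/3}$ for the law of $W$ in Wasserstein distance.

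*Keywords:* binomial mixture; conservative cascade; efficiency; generator; minimax rate; packets; Poincaré inequality; structure function

## 1. Introduction

A *conservative cascade* spreads a unit mass over $[0,1]$ by repeated halving. Each dyadic interval passes a random fraction of its mass to its left half and the remainder to its right half. The fractions are independent copies of a variable $W$, the *generator*, whose law is encoded in the *structure function* $\tau(q)=\log_2 2E(W^q)$. Feldmann *et al.* (1998) proposed this model for the distribution of packets over the lifetime of an Internet connection. Resnick *et al.* (2003) built two estimators of $\tau(q)$ from the Haar coefficients of the cascade. They proved consistency below a critical order $q^*$, central limit theorems for $2q<q^*$, and failure of strong consistency above $q^*$. Related results for non-conservative cascades are due to Troutman and Vecchia (1999) and Ossiander and Waymire (2000).

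That theory assumes that masses are known exactly at arbitrarily fine scales. In that case, as Resnick *et al.* note at the end of their paper, ratios of masses already give a sample from $W$. A trace, however, is a finite list of time stamps. At fine scales every packet is alone in its interval, and both wavelet estimators, applied to the empirical measure, tend to zero. It is therefore natural to ask how accurately the generator can be inferred from $n$ packets drawn from one realization of the cascade. The difficulty is that an interval with $k$ packets gives only $k$ coin tosses of bias $W$, and most intervals with more than one packet have very few.

We answer this question as follows. Let $c(s)=2E(W^s;W>0)$ for real $s$. For any generator, $\tau(q)$ can be estimated at rate $n^{-1/2}$ if $c(2q-1)<\infty$ (Corollary 7.1). If $W$ also has a density, an explicit estimator is asymptotically normal and attains the semiparametric efficiency bound (Theorem 8.1). For a beta$(\alpha,\alpha)$ generator, and a symmetric continuous $f$ that is continuously differentiable on $(0,1)$, the bound for estimating $Ef(W)$ is

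$$H\left\{E\big[W(1-W)f'(W)^2\big]-2\alpha\operatorname{var}f(W)\right\},\qquad H=-2E(W\log W)$$

(Theorem 6.1). The expression in braces is the deficit in the sharp Poincaré inequality for the beta law. It shows that sampled cascades have a critical order of their own, $(1-\alpha)/2$, and that it is the *small* values of $q$ that are hard. Section 9 gives minimax rates below, at and above this order, and the rate $n^{-1/3}$ for the whole law of $W$.

We know of no earlier treatment of this inference problem. The closest work on trees is that of Hoffmann and Krell (2011), who observe the sizes of the pieces of a conservative fragmentation when they fall below a threshold. They obtain nearly optimal rates for moments and find an inverse problem of degree one, but no efficiency bound. The tree formed by the packets is a split tree of the kind studied by Aldous (1996) and Devroye (1999). Binomial mixtures with prescribed numbers of trials are treated by Tian *et al.* (2017), Vinayak *et al.* (2019) and Lee *et al.* (2025). Here the numbers of trials are produced by the unknown law itself and range from 2 to $n$. Our first estimator uses the multilevel idea of Giles (2008). The preprint arXiv:2612.50815 applies that idea to the Wasserstein estimation of a mixing law when the experimenter chooses the numbers of trials, and the upper bound in Theorem 9.2 uses the same device.

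Sections 2 and 3 set up the model and notation, and Section 4 counts the intervals that hold a given number of packets. Section 5 derives the efficiency bound, and Section 6 evaluates it for beta generators. The two estimators are studied in Sections 7 and 8. Section 9 contains the minimax results, and Section 10 some open problems.

## 2. The conservative cascade and its packets

A *generator* is a variable $W\in[0,1]$ with $W\overset{d}{=}1-W$. Its law is denoted by $F$. Finite binary words $u$, called *nodes*, index the dyadic intervals $I_u$. Given independent copies $W_u$ of $W$, the cascade is the random probability measure $\mu$ with

$$\mu(I_{u0})=W_u\,\mu(I_u),\qquad \mu(I_{u1})=(1-W_u)\,\mu(I_u).$$

A *trace* consists of $n\ge2$ *packets* $T_1,\dots,T_n$ which, given $\mu$, are independent with law $\mu$. Its unconditional law is $P_F$, and $N_u$ is the number of packets in $I_u$. Thus $N_{u0}-N_{u1}$ is, up to normalization, an empirical Haar coefficient. If the packets arrive unlabelled, we label them in uniformly random order.

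The trace can be generated from the root down. Given $W_u$, let $B_u=(B_{u,j})_{j\ge1}$ be independent Bernoulli$(W_u)$ variables, and send the $j$th packet of $I_u$, in the order of the labels, to $I_{u0}$ if $B_{u,j}=1$. The sequences $B_u$ are i.i.d. We write $X_k$ for the sum of the first $k$ terms of a generic such sequence, with bias $W$, and put

$$p_k(x)=P(X_k=x)=\binom kxE\big(W^x(1-W)^{k-x}\big).$$

We examine the nodes in *best-first* order. Start with a frontier consisting of the root. At step $i$, choose the frontier node $u_i$ with the most packets, breaking ties by a fixed rule. Reveal $B_{u_i}$ and replace $u_i$ by its two children. Let $\mathcal G_i=\sigma(B_{u_1},\dots,B_{u_i})$.

**Proposition 2.1.** *For every generator, $u_i$ and $N_{u_i}$ are $\mathcal G_{i-1}$-measurable, the sequences $B_{u_1},B_{u_2},\dots$ are i.i.d. copies of $B_\emptyset$, and $N_{u_i}\ge n/i$.*

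*Proof.* The earlier steps determine the frontier and its counts. The node $u_i$ has not been examined before, so $B_{u_i}$ is independent of $\mathcal G_{i-1}$ and has the generic law. Before step $i$ the frontier has $i$ nodes, whose counts add up to $n$. □

Note also that no node with fewer than $k$ packets is examined while one with at least $k$ remains.

## 3. Notation

A function on $[0,1]$ is *symmetric* if $f(w)=f(1-w)$, and one on $\{0,\dots,k\}$ if $g(x)=g(k-x)$. For symmetric continuous $f$ we wish to estimate $\theta=\theta(F)=Ef(W)$. The main example is

$$f_q(w)=w^q+(1-w)^q,\qquad q>0,$$

for which $\theta=c(q)=2^{\tau(q)}$. We use the constants

$$v=E\big(W(1-W)\big),\qquad H=-2E(W\log W),\qquad \pi_k=\frac1{Hk(k-1)},\quad k\ge2,$$

the last being defined when $v>0$, and the counts

$$K_k=\#\{u:N_u=k\},\qquad A_k=\#\{u:N_u\ge k\}.$$

For a function $g_k$ on $\{0,\dots,k\}$, put $\|g_k\|_2^2=Eg_k(X_k)^2$. Constants $C$ and $c_0>0$ may change from line to line but never depend on $n$.

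For $k\ge2$, define the jackknife differences

$$\Delta_k(x)=f\Big(\frac xk\Big)-\frac xk\,f\Big(\frac{x-1}{k-1}\Big)-\frac{k-x}k\,f\Big(\frac x{k-1}\Big),$$

omitting terms with zero coefficient. They are symmetric. By exchangeability,

$$\Delta_k(X_k)=f(X_k/k)-E\big(f(X_{k-1}/(k-1))\mid X_k,W\big).\tag{3.1}$$

Since $f(X_1)=f(0)$, it follows that

$$f(0)+\sum_{k=2}^mE\big(\Delta_k(X_k)\mid W\big)=E\big(f(X_m/m)\mid W\big)\to f(W)\tag{3.2}$$

boundedly as $m\to\infty$. Finally, set

$$\Sigma(f)=\sum_{k\ge2}k^2\|\Delta_k\|_2^2 .$$

## 4. Counting the nodes

**Proposition 4.1.** *Suppose $v>0$. Then $EA_k\le4n/(v^2k)$ for $k\ge2$. Consequently, if $0\le D_2\le D_3\le\cdots$, then*

$$\sum_{k\ge2}D_k\,EK_k\le\frac{4n}{v^2}\sum_{k\ge2}\frac{D_k}{k(k-1)}.\tag{4.1}$$

*Proof.* If $x,y\geq0$ and $x+y=N>0$, then

$$\sqrt x+\sqrt y-\sqrt N=\frac{2\sqrt{xy}}{\sqrt x+\sqrt y+\sqrt N}\ge\frac{xy}{N^{3/2}}.$$

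Let $R_i=N_{u_i0}^{1/2}+N_{u_i1}^{1/2}-N_{u_i}^{1/2}$. Since $EX_N(N-X_N)=N(N-1)v$, we have $E(R_i\mid\mathcal G_{i-1})\ge v\sqrt k/2$ on $\{N_{u_i}\ge k\}$.

Put $A=\min(A_k,t)$ for an integer $t$, so that $\{i\le A\}\in\mathcal G_{i-1}$. After $A$ steps the frontier has $A+1$ nodes. Telescoping and the Cauchy–Schwarz inequality give

$$\sum_{i\le A}R_i\le\sqrt{(A+1)n}-\sqrt n\le\sqrt{An}.$$

Hence $v\sqrt k\,EA/2\le\sqrt{nEA}$, and the first claim follows as $t\to\infty$. For (4.1), write the left side as $\sum_k(D_k-D_{k-1})EA_k$ with $D_1=0$, and use $1/k=\sum_{j\ge k}1/(j(j+1))$. □

In particular, when $v>0$ only finitely many nodes have two or more packets. If $Er_k(X_k)=0$ for each $k$, then by Proposition 2.1

$$\Lambda_n(r):=n^{-1/2}\sum_{u:\,N_u\ge2}r_{N_u}(N_{u0})$$

is a sum of martingale differences in best-first order, and

$$E\Lambda_n(r)^2=n^{-1}\sum_{k\ge2}EK_k\,\|r_k\|_2^2.\tag{4.2}$$

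Laws of large numbers for such counts come from renewal theory (Nerman 1981). We need a rate that is uniform in $k$.

**Proposition 4.2.** *Suppose $W$ has a density. There are $\eta\in(0,\frac12)$ and $C$ such that, for all $n$ and all $k\ge2$,*

$$E(K_k-n\pi_k)^2\le Cn^{2-2\eta}.$$

*Proof.* Define a probability $G$ on $(0,\infty)$ by $\int\phi\,dG=2E(W\phi(-\log W))$, and let $U=\sum_{l\ge0}G^{*l}$. The law $G$ has a density, mean $H$, and $\int e^xG(dx)=2$. For a law with a density and an exponential moment, Stone's decomposition gives

$$\int_{[0,\infty)} e^{\eta x}\,\big|U(dx)-H^{-1}dx\big|<\infty$$

for all small $\eta>0$ (Asmussen 2003, Section VII.2).

Put $b(y)=\binom nky^k(1-y)^{n-k}$ for $k\le n$. Summing over levels,

$$EK_k=\sum_uEb(\mu(I_u))=\int e^xb(e^{-x})\,U(dx).$$

With $H^{-1}dx$ in place of $U(dx)$, this is a beta integral equal to $n\pi_k$. Also $b(y)\le\min(1,ny)\le(ny)^{1-\eta}$, so $e^xb(e^{-x})\le n^{1-\eta}e^{\eta x}$. Writing $\beta(j)$ for the mean of $K_k$ in a trace of $j$ packets, we conclude that

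$$|\beta(j)-j\pi_k|\le Cj^{1-\eta},\qquad j\ge0,\ k\ge2.$$

This is trivial for $j<k$, where $\beta(j)=0$ and $j\pi_k\le1/H$.

The increment of the martingale $E(K_k\mid\mathcal G_i)$ at the node $u=u_i$ is

$$1_{[N_u=k]}+\beta(N_{u0})+\beta(N_{u1})-\beta(N_u).$$

It vanishes if $N_u\le1$. Otherwise it is at most $CN_u^{1-\eta}$ in absolute value, because the linear terms cancel. Now (4.1), with $D_j=\min(j,n)^{2-2\eta}$, gives $\operatorname{var}K_k\le Cn^{2-2\eta}$. □

## 5. The information in a trace

Throughout this section $W$ has a density. The first $l$ binary digits of the packets take any given values with probability $\prod_{|u|<l}E(W^{N_{u0}}(1-W)^{N_{u1}})$. By symmetry, the factors with $N_u\le1$ do not depend on $F$, and there are finitely many others as $l\to\infty$. So for another generator $F'$ with a density,

$$\frac{dP_{F'}}{dP_F}=\prod_{u:\,N_u\ge2}\frac{p'_{N_u}(N_{u0})}{p_{N_u}(N_{u0})}.\tag{5.1}$$

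Let $\mathcal H$ be the Hilbert space of sequences $g=(g_k)_{k\ge2}$ of symmetric functions with $Eg_k(X_k)=0$ and

$$\|g\|^2=\sum_{k\ge2}\pi_k\|g_k\|_2^2<\infty.$$

Let $\mathcal T$ be the closed subspace on which

$$E\big(g_{k+1}(X_{k+1})\mid X_k\big)=g_k(X_k),\qquad k\ge2.\tag{5.2}$$

Since $(X_k)$ is a Markov chain, this says that $(g_k(X_k))$ is a martingale.

A *direction* is a bounded symmetric function $h$ with $Eh(W)=0$. Its *score* $Sh\in\mathcal T$ is given by $(Sh)_k(X_k)=E(h(W)\mid X_k)$. Replacing $F$ by $(1+h)F$ multiplies $p_k$ by $1+(Sh)_k$. For large $n$, put $F_{n,h}=(1+n^{-1/2}h)F$.

**Proposition 5.1.** (i) *If $r\in\mathcal H$ and $\sup_{k,x}|r_k(x)|<\infty$, then $\Lambda_n(r)\Rightarrow N(0,\|r\|^2)$.*

(ii) *For every direction $h$, under $P_F$,*

$$\log\frac{dP_{F_{n,h}}}{dP_F}=\Lambda_n(Sh)-\tfrac12\|Sh\|^2+o_P(1).$$

*Proof.* (i) The martingale differences are $O(n^{-1/2})$, and their conditional variances add up to $n^{-1}\sum_kK_k\|r_k\|_2^2$. This tends to $\|r\|^2$ in $L_1$: use Proposition 4.2 for $k\le b$ and Proposition 4.1 for $k>b$, and let $b\to\infty$. The martingale central limit theorem applies (Hall and Heyde 1980, Corollary 3.1).

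(ii) Expand the logarithm of (5.1) with $r=Sh$. The cubic terms total $O(n^{-3/2}A_2)=o_P(1)$. By (4.2), the sum $n^{-1}\sum_ur_{N_u}(N_{u0})^2$ differs from $n^{-1}\sum_kK_k\|r_k\|_2^2$ by $O_P(n^{-1/2})$. □

The model is therefore locally asymptotically normal. Define the *efficiency bound*

$$V_F(f)=\sup_h\frac{\big(Ef(W)h(W)\big)^2}{\|Sh\|^2}\in[0,\infty],\tag{5.3}$$

the supremum being over nonzero directions. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner 1996, Section 3.11), applied along each direction, shows that any estimators $\theta_n$ satisfy

$$\sup_{\mathcal D}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal D}\ nE_{F_{n,h}}\big(\theta_n-\theta(F_{n,h})\big)^2\ge V_F(f),\tag{5.4}$$

where $\mathcal D$ ranges over finite sets of directions. As usual, we call $\theta_n$ *efficient* at $F$ if $\sqrt n(\theta_n-\theta(F_{n,h}))\Rightarrow N(0,V_F(f))$ under $P_{F_{n,h}}$ for every direction $h$.

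For the minimax rates we need a non-asymptotic counterpart.

**Proposition 5.2.** *Let $h,h'$ be directions bounded by $\frac12$. The Kullback–Leibler divergence of $P_{(1+h)F}$ from $P_{(1+h')F}$ is at most $Cn\|S(h-h')\|^2$, where $C$ depends only on $F$.*

*Proof.* By (5.1), the divergence is the sum over $k$ of $E_{(1+h)F}K_k$ times the divergence between the two laws of $X_k$. The latter is bounded by their chi-square divergence, and so by $D_k=2\|(S(h-h'))_k\|_2^2$. By (5.2), $D_k$ is nondecreasing. Apply (4.1) to the generator $(1+h)F$, whose value of $v$ is at least half that of $F$. □

The next result says that the relations (5.2) are the only constraints on scores. It is the reason the bound can be attained without any smoothness of the density.

**Proposition 5.3.** *The scores $Sh$ are dense in $\mathcal T$.*

*Proof.* Let $g\in\mathcal T$. The polynomial $h_m(w)=E(g_m(X_m)\mid W=w)$ is a direction. Put $d=g-Sh_m$. For $k>m$ we have $\|(Sh_m)_k\|_2\le\|g_m\|_2\le\|g_k\|_2$, so $\|d_k\|_2\le2\|g_k\|_2$.

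Now let $k\le m$ and $\|\phi\|_2=1$, where $\phi$ is a function on $\{0,\dots,k\}$. Then

$$E\big(d_k(X_k)\phi(X_k)\big)=E\Big(g_m(X_m)\big[E(\phi(X_k)\mid X_m)-E(\phi(X_k)\mid W)\big]\Big).$$

Given $W$, the bracket is a centred U-statistic of degree $k$ in $m$ independent variables. Its conditional variance is at most $k/m$ times that of its kernel $\phi(X_k)$ (Hoeffding 1948). Hence $\|d_k\|_2^2\le(k/m)\|g_m\|_2^2$, and

$$\|g-Sh_m\|^2\le C\,\frac{\log m}m\,\|g_m\|_2^2+4\sum_{k>m}\pi_k\|g_k\|_2^2 .$$

The second term tends to zero. So does the first along a subsequence, because $\sum_m m^{-2}\|g_m\|_2^2<\infty$ while $\sum_m1/(m\log m)=\infty$. □

## 6. Beta generators and the critical order

Let $F$ be the beta$(\alpha,\alpha)$ law, $\alpha>0$. Its orthonormal polynomials $J_j$ are the Jacobi polynomials. They are symmetric for even $j$ and antisymmetric for odd $j$, and

$$LJ_j=\gamma_jJ_j,\qquad L\phi=-w(1-w)\phi''-\alpha(1-2w)\phi',\qquad\gamma_j=j(j+2\alpha-1).$$

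The polynomials $J_j'/\sqrt{\gamma_j}$, $j\ge1$, form an orthonormal basis of $L_2(w(1-w)F(dw))$. Write $[f]_j=Ef(W)J_j(W)$. The spectral gap is $\gamma_1=2\alpha$, which gives the Poincaré inequality $2\alpha\operatorname{var}f(W)\le E[W(1-W)f'(W)^2]$.

**Theorem 6.1.** *Let $F$ be beta$(\alpha,\alpha)$. For every direction $h$,*

$$\|Sh\|^2=\frac1H\sum_{j\ge2}\frac{[h]_j^2}{\gamma_j-2\alpha}.\tag{6.1}$$

*If $f$ is symmetric, continuous on $[0,1]$ and continuously differentiable on $(0,1)$, then*

$$V_F(f)=H\left\{E\big[W(1-W)f'(W)^2\big]-2\alpha\operatorname{var}f(W)\right\},\tag{6.2}$$

*both sides possibly being infinite.*

*Proof.* Consider the self-adjoint operator $Q_kh=E\big(E(h(W)\mid X_k)\mid W\big)$. Its diagonalization is classical (Berens and Xu 1991; Diaconis *et al.* 2008). With $(y)_j=y(y+1)\cdots(y+j-1)$, we have $E(W^j\mid X_k)=(X_k+\alpha)_j/(k+2\alpha)_j$. So $Q_k$ preserves the polynomials of degree at most $j$, and comparing leading coefficients gives

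$$Q_kJ_j=\lambda_{k,j}J_j,\qquad\lambda_{k,j}=\frac{k(k-1)\cdots(k-j+1)}{(k+2\alpha)_j}.$$

Since $[h]_0=[h]_1=0$, it follows that $\|(Sh)_k\|_2^2=\sum_{j\ge2}\lambda_{k,j}[h]_j^2$.

The weights $1/(k(k-1))$ make the sum over $k$ telescope. Fix $j\ge2$ and put $s_k=(1+2\alpha/k)\lambda_{k,j}$, so that $s_1=0$ and $s_k\to1$. For $k\ge2$,

$$s_k-s_{k-1}=\lambda_{k,j}\,\frac{(k+2\alpha)(k-1)-(k-j)(k+2\alpha+j-1)}{k(k-1)}=\frac{(\gamma_j-2\alpha)\lambda_{k,j}}{k(k-1)}.$$

Therefore $\sum_k\pi_k\lambda_{k,j}=1/(H(\gamma_j-2\alpha))$, which proves (6.1).

By (5.3) and the Cauchy–Schwarz inequality, $V_F(f)\le H\sum_{j\ge2}(\gamma_j-2\alpha)[f]_j^2$. The directions $h=\sum_{2\le j\le b}(\gamma_j-2\alpha)[f]_jJ_j$, with $b\to\infty$, give equality. Since $\sum_{j\ge2}[f]_j^2=\operatorname{var}f(W)$, it remains to show that

$$\sum_j\gamma_j[f]_j^2=E\big[W(1-W)f'(W)^2\big].\tag{6.3}$$

If the right side is finite, integration by parts gives $E[W(1-W)f'(W)J_j'(W)]=\gamma_j[f]_j$, and (6.3) is Parseval's identity. If the left side is finite, the differentiated Jacobi series of $f$ converges in $L_2(w(1-w)F(dw))$. Its limit is $f'$ in the sense of distributions on $(0,1)$, so the right side is finite too. □

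**Corollary 6.1.** *Suppose the density of $W$ lies between two positive multiples of $(w(1-w))^{\alpha-1}$. For $q>0$,*

$$V_F(f_q)<\infty\iff q>\frac{1-\alpha}2\iff c(2q-1)<\infty.$$

*Proof.* For the beta law this follows from (6.2). In general, write (5.3) in terms of the signed measure $\sigma=hF$. The numerator is $(\int f\,d\sigma)^2$. The denominator is $\sum_k\pi_k\sum_x\sigma_k(x)^2/p_k(x)$, where $\sigma_k$ is the binomial mixture of $\sigma$. Passing from the beta law to $F$ leaves the set of such $\sigma$ unchanged, and changes $\pi_k$ and $p_k(x)$ only by bounded factors. □

*Example 1.* For the beta law, $H=\psi(2\alpha+1)-\psi(\alpha+1)$, where $\psi$ is the digamma function. With $s(q)=E(W(1-W))^q$, formula (6.2) becomes

$$V_F(f_q)=H\Big\{q^2\big[c(2q-1)-c(2q)-2s(q)\big]-2\alpha\big[c(2q)+2s(q)-c(q)^2\big]\Big\}.$$

*Example 2.* For the uniform generator, $H=\frac12$ and $V_F(f_2)=2/45$. The obvious estimator of $c(2)$ is the proportion of two-packet intervals in which both packets go to the same half. Its asymptotic variance is $2/9$, five times the bound. At $q=4$, which exceeds $q^*\approx3.31$, the bound is $V_F(f_4)=23/175$.

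## 7. Estimation: root-$n$ consistency

In this section the generator is arbitrary. We estimate each term of (3.2) from nodes that are guaranteed to hold enough packets.

For $j\geq1$ with $2^j\le n$, let $\mathcal I_j$ be the set of integers in $(n2^{-j-1},n2^{-j}]$. These sets are disjoint, and $\#\mathcal I_j\ge n2^{-j-2}$. By Proposition 2.1, $N_{u_i}\ge2^j$ for $i\in\mathcal I_j$. So for $k\le 2^j$ we observe the number $X_{i,k}$ of the first $k$ packets of $I_{u_i}$ that go left. Put

$$\tilde\Delta_k=\frac1{\#\mathcal I_j}\sum_{i\in\mathcal I_j}\Delta_k(X_{i,k}),\qquad2^{j-1}<k\le2^j .$$

For a power of two $m\le n$, define

$$\tilde\theta_{n,m}=f(0)+\sum_{k=2}^m\tilde\Delta_k .$$

We write $\tilde\theta_n$ when $m$ is the largest such power.

**Proposition 7.1.** *We have $E\tilde\Delta_k=E\Delta_k(X_k)$. For $1\le a\le m$,*

$$\operatorname{var}\Big(\sum_{a<k\le m}\tilde\Delta_k\Big)\le\frac8n\sum_{a<k\le m}k^2\|\Delta_k\|_2^2,\qquad\big(E\tilde\theta_{n,m}-\theta\big)^2\le\frac1m\sum_{k>m}k^2\|\Delta_k\|_2^2.\tag{7.1}$$

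*In particular, $E(\tilde\theta_n-\theta)^2\le8\Sigma(f)/n$.*

*Proof.* By Proposition 2.1, the sequences $(X_{i,k})_k$ are independent copies of $(X_k)_k$. A node in block $j$ contributes a sum of at most $2^{j-1}$ terms. The variance from that block is therefore at most $n^{-1}2^{j+2}2^{j-1}\sum_k\|\Delta_k\|_2^2$, the sum being over the relevant $k$, and $2^{2j+1}\le8k^2$ for each of them. By (3.2), the bias is at most $\sum_{k>m}\|\Delta_k\|_2$, and the Cauchy–Schwarz inequality completes (7.1). For the last claim use $m>n/2$. □

**Proposition 7.2.** *Let $f=f_q$. With constants depending only on $q$, we have $\Sigma(f_q)\le C$ if $q\ge1$. If $0<q<1$, then*

$$\sum_{k=2}^mk^2\|\Delta_k\|_2^2\le CE\big[\min(W^{2q-1},m^{2-2q}W);\,W>0\big],\tag{7.2}$$

$$\big|E\tilde\theta_{n,m}-c(q)\big|\le CE\big[\min(W^q,W^{q-1}/m);\,W>0\big].\tag{7.3}$$

*Proof.* By symmetry it suffices to treat the differences $\Delta_k^\circ$ of the function $w^q$. We use

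$$|t^q-1-q(t-1)|\le C(t-1)^2,\tag{7.4}$$

which holds for $t\in[0,2]$, and for all $t\ge0$ if $q<1$.

Clearly $\Delta_k^\circ(0)=0$. For $y=x/k>0$ we have $\Delta_k^\circ(x)=y^q-EY^q$, where $Y\in[0,2y]$ has mean $y$ and variance $y(1-y)/(k-1)^2$. Thus (7.4) gives $|\Delta_k^\circ(x)|\le Ck^{-2}y^{q-1}$, which settles the case $q\ge1$.

Let $q<1$ and condition on $W=w>0$. Since $E[1/((X_k+1)(X_k+2))]\le(kw)^{-2}$, Jensen's inequality bounds $E[(X_k/k)^{2q-2};X_k\ge1]$ by $Cw^{2q-2}$. The same quantity is also at most $k^{2-2q}\cdot kw$. Hence

$$k^2E\big(\Delta_k^\circ(X_k)^2\mid W=w\big)\le C\min(k^{-2}w^{2q-2},\,k^{1-2q}w).$$

Summing over $k\le m$, and splitting at $k=1/w$, gives (7.2). Finally, $w^q-E((X_m/m)^q\mid W=w)$ lies in $[0,w^q]$ by concavity, and is at most $Cw^{q-1}/m$ by (7.4). This gives (7.3). □

**Corollary 7.1.** *For every generator and every $q>0$, we have $\Sigma(f_q)\le C(1+c(2q-1))$, where $C$ depends only on $q$. The estimator $\tilde\theta_n$ of $c(q)$ therefore has mean square error at most $8C(1+c(2q-1))/n$.*

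*Proof.* Let $m\to\infty$ in (7.2) and apply Proposition 7.1. □

*Remark 7.1.* For $q\ge\frac12$ we always have $c(2q-1)\le2$. Also, $c(q)$ lies between $1$ and $2^{1-q}$. After truncating estimators to this interval, all rates for $c(q)$ in this paper hold equally for $\tau(q)$.

## 8. Asymptotic normality and efficiency

The estimator $\tilde\theta_n$ discards information. We recover it by fitting the laws $p_k$ jointly for small $k$, using Neyman's (1949) minimum chi-square criterion. Reaching an efficiency bound through a growing number of moment restrictions is an idea of Chamberlain (1987).

Let $a=a_n=\max(2,\lfloor\sqrt{\log n}\rfloor)$, and let $m$ be the largest power of two not exceeding $n$. For $2\le k\le a$, let $\hat p_k$ be the empirical law of the $2K_k$ numbers $N_{u0},N_{u1}$, taken over the nodes with $N_u=k$. Call a family $\nu=(\nu_k)_{2\le k\le a}$ of symmetric real functions *coherent* if

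$$\nu_k(x)=\frac{k+1-x}{k+1}\,\nu_{k+1}(x)+\frac{x+1}{k+1}\,\nu_{k+1}(x+1),\qquad2\le k<a .$$

All members of a coherent family have the same total mass, and $(p_k)$ is coherent. Put

$$\chi^2(\nu)=\sum_{k=2}^aK_k\sum_{x=0}^k\frac{\nu_k(x)^2}{\hat p_k(x)}.$$

Let $\check p$ minimize $\chi^2(\nu-\hat p)$ over coherent families of mass one. This is a linear least squares problem. Define

$$\hat\theta_n=\sum_{x=0}^af(x/a)\,\check p_a(x)+\sum_{a<k\le m}\tilde\Delta_k,\qquad\hat V_n=n\sup_\nu\frac{\big(\sum_xf(x/a)\nu_a(x)\big)^2}{\chi^2(\nu)},$$

the supremum being over nonzero coherent families of mass zero. If some $K_k$ or $\hat p_k(x)$ vanishes, set $\hat\theta_n=\tilde\theta_n$ and $\hat V_n=1$.

**Theorem 8.1.** *Suppose $W$ has a density, and $f$ is symmetric and continuous with $\Sigma(f)<\infty$. Then $V_F(f)<\infty$,*

$$\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,V_F(f)),\qquad\hat V_n\overset{P}{\to}V_F(f),$$

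*and $\hat\theta_n$ is efficient at $F$.*

*Proof.* *Step 1: the bound as a projection.* Put $g_k=(\Delta_k-E\Delta_k(X_k))/\pi_k$. Then $\|g\|^2\le H\Sigma(f)$, so $g\in\mathcal H$. For a direction $h$, (3.2) gives

$$\langle g,Sh\rangle=\sum_kE\big(\Delta_k(X_k)h(W)\big)=Ef(W)h(W).\tag{8.1}$$

Let $\Pi$ be the orthogonal projection on $\mathcal T$. By Proposition 5.3, $V_F(f)=\|\Pi g\|^2<\infty$.

Let $\mathcal H_b\subset\mathcal H$ consist of the sequences that vanish for $k>b$. Let $\mathcal T_b\subset\mathcal H_b$ consist of those that satisfy (5.2) for $k<b$, and let $\Pi_b$ be the projection on $\mathcal T_b$. The spaces $\mathcal Z_b=\mathcal H_b\ominus\mathcal T_b$ increase with $b$, because truncation maps $\mathcal T_{b+1}$ into $\mathcal T_b$. The orthogonal complement of their union is $\mathcal T$. Since $\Pi_b$ is the projection on $\mathcal H_b$ minus that on $\mathcal Z_b$, we obtain

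$$\Pi_bg\to\Pi g\quad\text{in }\mathcal H.\tag{8.2}$$

*Step 2: the empirical laws.* Define $e\in\mathcal H_a$ by $\hat p_k=p_k(1+e_k)$. With $\rho=E\min(W,1-W)>0$, we have $p_k(x)\ge\rho^k$. Each $K_ke_k(x)$ is of the form $\sqrt n\Lambda_n(r)$ with $|r|\le\rho^{-a}$, so by (4.2) its second moment is at most $C\rho^{-2a}n$. Note that $\rho^{-a}$ and all powers of $a$ are $n^{o(1)}$. Together with Proposition 4.2, this gives

$$\max_{k\le a}\Big|\frac{K_k}{n\pi_k}-1\Big|=O_P(n^{-\eta/2}),\qquad\|e\|\le C\max_{k\le a,\,x}|e_k(x)|=O_P(n^{-1/2+\eta/4}).\tag{8.3}$$

In particular, the exceptional case in the definition of $\hat\theta_n$ has vanishing probability. The weights $\omega_k(x)=K_kp_k(x)/(n\pi_k\hat p_k(x))$ satisfy $\epsilon:=\max|\omega_k(x)-1|=O_P(n^{-\eta/2})$, and so $\epsilon\|e\|=o_P(n^{-1/2})$.

*Step 3: linearization.* The coherent families of mass zero are exactly the families $(p_kt_k)$ with $t\in\mathcal T_a$. For such $t$, (3.1) and (5.2) give

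$$\langle g,t\rangle=\sum_{k=2}^aE\big(\Delta_k(X_k)t_k(X_k)\big)=\sum_xf(x/a)\,p_a(x)t_a(x).\tag{8.4}$$

Write $\check p_k=p_k(1+\check t_k)$. Then $\check t$ is the projection of $e$ on $\mathcal T_a$ for the inner product $\langle r,r'\rangle_\omega=\sum_k\pi_kE(\omega_kr_kr_k')(X_k)$. With $d=\check t-\Pi_ae\in\mathcal T_a$,

$$(1-\epsilon)\|d\|^2\le\langle d,d\rangle_\omega=\langle e-\Pi_ae,d\rangle_\omega-\langle e-\Pi_ae,d\rangle\le\epsilon\|e\|\,\|d\|.$$

Hence $\|d\|=o_P(n^{-1/2})$. By (8.4), the first term of $\hat\theta_n$ equals

$$Ef(X_a/a)+\langle\Pi_ag,e\rangle+o_P(n^{-1/2}).$$

By (7.1) and $\Sigma(f)<\infty$, the second term equals $\theta-Ef(X_a/a)+o_P(n^{-1/2})$. For $r\in\mathcal H_a$ we have $\Lambda_n(r)=n^{-1/2}\sum_kK_kE(r_ke_k)(X_k)$. By (8.3) this differs from $\sqrt n\langle r,e\rangle$ by $\|r\|\,o_P(1)$. Therefore

$$\sqrt n(\hat\theta_n-\theta)=\Lambda_n(\Pi_ag)+o_P(1).\tag{8.5}$$

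*Step 4: the limit.* For fixed $b$ and large $n$, (4.2) and Proposition 4.2 give

$$E\big(\Lambda_n(\Pi_ag)-\Lambda_n(\Pi_bg)\big)^2\le2\|\Pi_ag-\Pi_bg\|^2 .$$

Proposition 5.1(i) applies to every linear combination of $\Pi_bg$ and a score $Sh$. Letting $n\to\infty$ and then $b\to\infty$, and using (8.2), we find that $(\Lambda_n(\Pi_ag),\Lambda_n(Sh))$ has a centred normal limit. Its variances are $V_F(f)$ and $\|Sh\|^2$. By (8.1), its covariance is

$$\langle\Pi g,Sh\rangle=Ef(W)h(W)=\sqrt n\big(\theta(F_{n,h})-\theta(F)\big).$$

Asymptotic normality and efficiency now follow from (8.5), Proposition 5.1(ii) and Le Cam's third lemma.

Finally, (8.4) shows that $\hat V_n=\sup_{t\in\mathcal T_a}\langle g,t\rangle^2/\langle t,t\rangle_\omega$. This lies between $\|\Pi_ag\|^2/(1+\epsilon)$ and $\|\Pi_ag\|^2/(1-\epsilon)$, so $\hat V_n\overset{P}{\to}V_F(f)$. □

**Corollary 8.1.** *Suppose $W$ has a density, $q>0$, $q\ne1$ and $c(2q-1)<\infty$. Take $f=f_q$ and $\hat\tau(q)=\log_2\hat\theta_n$. Then $\hat\tau(q)$ is efficient for $\tau(q)$, and*

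$$\frac{\sqrt n\,\big(\hat\tau(q)-\tau(q)\big)}{\hat V_n^{1/2}/(\hat\theta_n\log2)}\Rightarrow N(0,1).$$

*Proof.* Combine Corollary 7.1, Theorem 8.1 and the delta method. The bound is positive because $f_q(W)$ is not constant. □

## 9. Minimax rates

Let $\mathcal C_0$ be the class of all generators. For $\alpha>0$, let $\mathcal C_\alpha$ be the class with $P(0<W\le w)\le C_\alpha w^\alpha$ for all $w$. Here $C_\alpha$ is any constant such that $C_\alpha w^\alpha$ dominates twice the beta$(\alpha,\alpha)$ distribution function. For lower bounds we use Le Cam's two-point method and Assouad's lemma (Tsybakov 2009, Chapter 2).

**Theorem 9.1.** *Let $\alpha\ge0$, $q>0$ and $q\ne1$. As $n\to\infty$,*

$$\inf_{\theta_n}\sup_{F\in\mathcal C_\alpha}\Big(E_F\big(\theta_n-c(q)\big)^2\Big)^{1/2}\asymp\begin{cases}n^{-1/2},&2q+\alpha>1,\ \text{or }q=\frac12\text{ and }\alpha=0,\\ (\log n/n)^{1/2},&2q+\alpha=1\text{ and }\alpha>0,\\ n^{-(q+\alpha)/(1+\alpha)},&2q+\alpha<1.\end{cases}$$

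*Proof.* In the first case $c(2q-1)$ is bounded on $\mathcal C_\alpha$, and Corollary 7.1 gives the upper bound. For the lower bound, take $F$ to be beta$(\alpha,\alpha)$, or uniform if $\alpha=0$. Compare $F$ with $F_{n,h}$, where $h$ is a small multiple of $f_q-c(q)$, using Proposition 5.2.

In the other two cases put

$$\delta=n^{-1/(1+\alpha)},\qquad\ell=\int_\delta^1w^{2q+\alpha-2}\,dw .$$

The claimed rate is of order $\sqrt{\ell/n}$. Moreover $\ell\to\infty$ and $\ell\ge c_0\delta^{2q+\alpha-1}$.

*Upper bound.* Use $\tilde\theta_{n,m}$, with $m$ the largest power of two not exceeding $1/\delta$. Split the expectations in Proposition 7.2 over $(0,1/m]$ and the dyadic intervals above $1/m$. This bounds (7.2) by $C\ell$. Since $q+\alpha<1$, it bounds (7.3) by $C\delta^{q+\alpha}\le C\sqrt{\ell/n}$. Now apply (7.1).

*Lower bound for $\alpha>0$.* Let $F$ be beta$(\alpha,\alpha)$. For a small constant $\kappa$, put

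$$\phi(w)=(w+\delta)^q+(1-w+\delta)^q,\qquad h=\kappa(n\ell)^{-1/2}(L-2\alpha)\big(\phi-E\phi(W)\big).$$

Then $h$ is a direction. We have $|L\phi|\le C\delta^{q-1}$ and $(n\ell)^{1/2}\ge c_0\delta^{q-1}$, so $|h|\le\frac12$ for small $\kappa$. Thus $(1+h)F\in\mathcal C_\alpha$.

On $(0,\frac12)$ we have $f_q'\ge0$ and $0\le\phi'\le q(w+\delta)^{q-1}$. On $[\delta,\frac14]$ both derivatives are at least $c_0w^{q-1}$. By (6.1) and (6.3),

$$n\|Sh\|^2\le\frac{\kappa^2}{H\ell}\,E\big[W(1-W)\phi'(W)^2\big]\le C\kappa^2 .$$

On the other hand, integration by parts gives, for large $n$,

$$Ef_q(W)h(W)=\frac\kappa{\sqrt{n\ell}}\Big\{E\big[W(1-W)f_q'(W)\phi'(W)\big]-2\alpha\operatorname{cov}\big(f_q(W),\phi(W)\big)\Big\}\ge c_0\kappa\sqrt{\ell/n},$$

because the covariance is bounded. Proposition 5.2 and the two-point method finish this case.

*Lower bound for $\alpha=0$, $q<\frac12$.* Let $y=\kappa/n$. Let $F$ put mass $\frac12$ uniformly on $[0,1]$ and mass $\frac14$ at each of $y$ and $1-y$. Obtain $F'$ by splitting the atom at $y$ equally between $0$ and $2y$, and the other atom symmetrically. The two values of $c(q)$ differ by $\frac12(1-2^{q-1})y^q+O(y^2)$.

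The second derivative in $w$ of the binomial$(k,w)$ probability vector has $\ell_1$-norm at most $4k(k-1)$. Hence $\sum_x|p_k(x)-p'_k(x)|\le y^2k(k-1)$. Couple the two traces node by node. The coupling fails with probability at most

$$y^2E\sum_uN_u(N_u-1)=y^2n(n-1)\sum_{l\ge0}c(2)^l=\frac{y^2n(n-1)}{2v}\le6\kappa^2,$$

since $1-c(2)=2v\ge\frac16$. For small $\kappa$, the two-point method gives the rate $n^{-q}$. □

We turn to the generator itself. Identify laws with their distribution functions, so that the Wasserstein distance is $d_1(F,F')=\int_0^1|F(t)-F'(t)|\,dt$.

**Theorem 9.2.** *As $n\to\infty$,*

$$\inf_{F_n}\sup_{F\in\mathcal C_0}E_F\,d_1(F_n,F)\asymp n^{-1/3}.$$

*Proof.* Let $m=2^b$ be the largest power of two not exceeding $n^{2/3}$. For $0\le t<1$, put

$$\tilde F(t)=\frac12+\sum_{j=1}^b\frac1{\#\mathcal I_j}\sum_{i\in\mathcal I_j}\Big(1_{[X_{i,2^j}\le2^jt]}-1_{[X_{i,2^{j-1}}\le2^{j-1}t]}\Big).$$

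Its mean is $P(X_m/m\le t)$, so the integrated absolute bias is at most $E|X_m/m-W|\le m^{-1/2}$. By Proposition 2.1,

$$\int_0^1\operatorname{var}\tilde F(t)\,dt\le\sum_{j=1}^b\frac{2^{j+2}}n\,E\Big|\frac{X_{2^j}}{2^j}-\frac{X_{2^{j-1}}}{2^{j-1}}\Big|\le\sum_{j=1}^b\frac{2^{j+2}}n\,2^{-j/2}\le\frac{C\sqrt m}n .$$

Thus $E\int|\tilde F-F|\le Cm^{1/4}n^{-1/2}+m^{-1/2}\le Cn^{-1/3}$. Replacing $\tilde F$ by a generator that is closest to it, up to $1/n$, at most doubles the error and adds $1/n$.

For the lower bound, divide $[\frac14,\frac12]$ into $R$ intervals $\Gamma_r$ of length $\delta=1/(4R)$. Let $h_r$ equal $\frac12$ on the left half of $\Gamma_r$ and $-\frac12$ on the right half. Extend it by symmetry, and let it vanish elsewhere. Put $\bar h_r(t)=\int_0^th_r$. For $z\in\{0,1\}^R$, let $F_z$ have density $1+\sum_rz_rh_r$. On $\Gamma_r$ we have $F_z(t)=t+z_r\bar h_r(t)$, and $\int_{\Gamma_r}\bar h_r=\delta^2/8$.

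Apply (6.1) to the uniform generator, for which $H=\frac12$ and $\gamma_j-2\ge\frac23\gamma_j$ when $j\geq2$. Since $[h_r]_j=-\int\bar h_rJ_j'$, Bessel's inequality gives

$$\|Sh_r\|^2\le3\sum_{j\ge2}\frac{[h_r]_j^2}{\gamma_j}\le3\int_0^1\frac{\bar h_r(w)^2}{w(1-w)}\,dw\le C\delta^3 .$$

By Proposition 5.2, traces whose indices $z$ differ in one coordinate have divergence at most $Cn\delta^3$. Take $R$ to be the integer part of a large multiple of $n^{1/3}$. Assouad's lemma then bounds the risk below by $c_0R\delta^2\ge c_0n^{-1/3}$. □

## 10. Concluding remarks

The constant $q^*$ limits estimators that weight each interval by a power of its mass. It does not appear in the information carried by a trace. For the generators of Corollary 6.1, the relevant condition is $c(2q-1)<\infty$, which concerns how often a split is very uneven. We have shown that this condition is sufficient for the rate $n^{-1/2}$ for every generator. We have not shown that it is necessary outside that class.

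The efficiency theorem assumes a density, although the risk bounds of Section 7 do not. The slow growth of $a_n$ was chosen for ease of proof, and the best choice for traces of realistic length remains to be studied. We also do not know the limit law of a rate-optimal estimator below the critical order.

Finally, we have assumed exact time stamps and a known dyadic grid. If the stamps are rounded to depth $l$, with $l$ of order $\log n$, the number of usable intervals should depend on the multifractal spectrum of the cascade. It would be interesting to find the minimax rates in that setting, and in the presence of uniformly distributed background packets.
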